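\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\pc}{p_{\mathrm{cover}}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\query}{\texttt{query}}
\newcommand{\GPL}{\texttt{GPL}}
\newcommand{\OCPQ}{\texttt{OCPQ}}

\title{Online Conformal Prediction Beyond Feedback\\ With Minimax Regret and No Coverage Deficit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online conformal prediction beyond feedback, each round is spent either on issuing a prediction set or on asking for the label. For $T$ rounds, a finite threshold set $M$ and target coverage $\beta=1-\alpha$, Skalse et al.\ obtain expected regret $(2\sqrt{\ln|M|}+1)T^{2/3}$ and coverage $\beta-O(T^{-1/3})$ against an oblivious adversary. We introduce the \emph{guarded perturbed leader} (\GPL). Its basic version has expected regret at most $2\alpha^{1/3}T^{2/3}$ for every $M$, including $M=[0,1]$. Its guarded version has expected regret $3\alpha^{1/3}T^{2/3}+O(\sqrt T\ln(2/\delta))$. With probability $1-\delta$, it keeps the running coverage at or above $\beta$ on every round, and exceeds its miscoverage allowance by only $O(\sqrt T\ln(T/\delta))$ rounds on any time window. These coverage guarantees, and a high-probability regret bound, hold against adaptive adversaries. For $\beta\ge1/2$, we also determine the minimax regret up to absolute constants, jointly in the horizon, target coverage, confidence level and query budget, and we show that the window rate $\sqrt T$ is optimal.
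\end{abstract}

\section{Introduction}

A classifier that informs important decisions should report how uncertain it is. \emph{Online conformal prediction} (OCP) does this by replacing each point prediction with a set of labels, and adjusting the sets so that they contain the true label at a prescribed rate on any data stream \cite{gibbs}. The adjustment is normally driven by the outcomes of earlier predictions.

Skalse, Pona, Simeone and Paoletti \cite{skalse} study OCP when those outcomes are never seen. Their learner obtains a label only by giving up the prediction for that round, as when a monitor hands a case to a human reviewer. Their algorithm, \OCPQ, runs label-efficient exponential weights over a finite set $M$ of thresholds. Its expected regret is at most $(2\sqrt{\ln|M|}+1)T^{2/3}$, and its expected coverage is at least $\beta$ minus this bound divided by $T$.

The exponent $2/3$ is optimal, but several gaps remain. The bound grows as $M$ is refined, and it does not shrink as $\beta\to1$, although the problem then becomes trivial. Coverage is deduced from regret, so it inherits an error of order $T^{2/3}$ rounds and is only guaranteed over the whole horizon. Finally, the stream may not react to the learner.

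In this paper we close these gaps with a new algorithm, the \emph{guarded perturbed leader} (\GPL), and with matching lower bounds. Write $\alpha=1-\beta\le1/2$. Among learners that make at most $n$ queries in expectation and reach coverage $\beta$ with probability $1-\delta$, we show that the minimax expected regret is, up to absolute constants,
\[
\min\Big\{\alpha T,\ \ \alpha^{1/3}T^{2/3}+T\sqrt{\frac{\alpha}{n}}+\sqrt{T\ln(1/\delta)}+\frac{T\ln(1/\delta)}{n}\Big\}.
\]
The number of thresholds does not appear. Without a binding query budget, high-confidence coverage contributes only a term of order $\sqrt{T\ln(1/\delta)}$.

\subsection{Problem Formulation}

We keep the protocol, reward and regret of \cite{skalse}. A classifier $C$ assigns probability $p_C(y\mid x)$ to label $y\in\mathcal Y$ on input $x$. A threshold $m\in[0,1]$ gives the prediction set
\[
\Gamma_C(x,m)=\{y: p_C(y\mid x)\ge \max_{y'}p_C(y'\mid x)-m\}.
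\]
The \emph{score} of the data point $(x_t,y_t)$ is $s_t=\max_{y}p_C(y\mid x_t)-p_C(y_t\mid x_t)\in[0,1]$. Thus $m$ covers $y_t$ exactly when $s_t\le m$, and $m=1$ gives the full label set. The available thresholds form a closed set $M\subseteq[0,1]$ containing $0$ and $1$. We allow $M$ to be infinite.

On round $t=1,\dots,T$, the learner sees $x_t$ and chooses $a_t\in M\cup\{\query\}$. A query reveals $y_t$, and hence $s_t$. A threshold reveals nothing. For a target $\beta\in[0,1)$ and $\alpha=1-\beta$, the reward and the regret are
\begin{gather}
R(m,t)=(1-\alpha m)\,\one\{s_t\le m\},\qquad R(\query,t)=0,\label{eq:reward}\\
\reg=\max_{m\in M}\sum_{t=1}^TR(m,t)-\sum_{t=1}^TR(a_t,t).\label{eq:regret}
\end{gather}

A round is \emph{missed} if it is a query or if its prediction set excludes $y_t$. A \emph{window} $I$ is a set of consecutive rounds, and $\miss(I)$ counts the missed rounds in it. The running coverage is
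\[
\pc(t)=1-\miss(\{1,\dots,t\})/t .
\]
The coverage rate of \cite{skalse} is $\pc(T)$.

An \emph{oblivious} adversary fixes the stream beforehand. An \emph{adaptive} adversary may choose $(x_t,y_t)$ using everything that happened before round $t$, including the learner's past random draws.

\subsection{Related Work}

The closest work is \cite{skalse}. Table~\ref{tab:compare} in the Appendix sets its guarantees beside ours.

\paragraph{OCP With Limited Feedback}
Adaptive conformal inference \cite{gibbs} has been extended to intermittent labels by importance weighting \cite{zhao,wang}. When labels arrive with probability at least $\epsilon$, Qiao et al.\ \cite{qiao} prove a two-sided coverage error of order $(\epsilon T)^{-1/2}$. At the query rate of \OCPQ{} this is again $T^{-1/3}$. Yang et al.\ \cite{yang} allow adaptive adversaries, but use semi-bandit feedback from deployed sets. These works do not bound the regret \eqref{eq:regret}.

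\paragraph{The Cost of Enforcing Coverage}
Gui et al.\ \cite{gui} and Liu \cite{liu} determine what a pathwise coverage constraint costs on i.i.d.\ data. Their methods fall back on the full set when the observed error count requires it, and Liu's lower bounds also use changes of measure and disjoint windows. In our setting the error count is hidden and the cost is measured on arbitrary streams. Mixing a learner with a safe baseline is an established idea \cite{evendar,kapralov,sani,wu}. Our guard combines it with the error feedback of \cite{gibbs} and a weight floor in the spirit of fixed share \cite{herbster}.

\paragraph{Label-Efficient Learning and Pricing}
Random querying goes back to label-efficient prediction \cite{cls}, and the $T^{2/3}$ lower bound for costly queries to \cite{cls2}. Small-loss and second-order analyses \cite{cls,mitra} can exploit a small $\alpha$, but depend on the number of experts. The reward \eqref{eq:reward} has the form of a seller's revenue. For auction rewards of this kind, chaining handles a continuum of actions up to logarithmic factors when there is feedback on every round \cite{chaining,han}. We use chaining in the proof of Theorem~\ref{thm:adaptive}. Our choice of thresholds is an instance of random playout \cite{experts,relax}. Fictitious observations were used for online auctions by Blum and Hartline \cite{blum}, and a Poisson number of them by Haghtalab et al.\ \cite{haghtalab}. What we add is a playout distribution and a selection rule that together remove every logarithmic factor.

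\subsection{Contributions}
\begin{itemize}
\item We reduce the expected regret from $(2\sqrt{\ln|M|}+1)T^{2/3}$ to $2\alpha^{1/3}T^{2/3}$. The new bound is smaller for every $M$, $\beta$ and $T$, and needs no more queries (Theorem~\ref{thm:regret}).
\item At the same order of regret, we obtain coverage at least $\beta$ at all times, and a shortfall of $O(\sqrt T\ln(T/\delta))$ rounds on all windows (Theorem~\ref{thm:coverage} and Corollary~\ref{cor:main}).
\item We prove coverage and realised regret bounds against adaptive adversaries, an extension left open in \cite{skalse} (Theorems~\ref{thm:coverage} and~\ref{thm:adaptive}).
\item We characterise the minimax regret in $T$, $\beta$, $n$ and $\delta$, and show that the window rate is optimal (Theorems~\ref{thm:minimax} and~\ref{thm:window}).
\end{itemize}

\section{The Guarded Perturbed Leader}

\subsection{Loss Formulation}

We work with the loss $\ell_t(a)=1-R(a,t)$. For a threshold it splits as
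\[
\ell_t(m)=\alpha m+f_t(m),\qquad f_t(m)=(1-\alpha m)\,\one\{s_t>m\}.
\]
The first part is known in advance. The second part lies in $[0,1]$, is non-increasing in $m$, and vanishes at $m=1$. Only this part has to be learned.

The algorithm may begin with $\tau$ warm-up rounds on which it outputs the full set. Afterwards it queries with probability $\epsilon$ on each round. With $Q_t$ the indicator of a query, it maintains
\[
\Lh_t(m)=\alpha\epsilon(T-\tau)\,m+\sum_{j=\tau+1}^{t}Q_jf_j(m).
\]
Then $\Lh_T(m)/\epsilon$ is an unbiased estimate of the loss of $m$ after the warm-up.

\subsection{The GPL Algorithm}

Algorithm~\ref{alg} first computes a \emph{candidate} threshold $m_t$. It fills the remainder of the horizon with fictitious scores, and charges each threshold one unit for every such score that it fails to cover (lines 4 and 5). It then takes the largest threshold whose total is within a uniform random tolerance of the minimum (line 6).

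\begin{algorithm}[ht]
\caption{\texttt{Guarded Perturbed Leader}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $M$, $\beta$, $T$, query rate $\epsilon\in(0,1]$, guard rate $\gamma$, warm-up $\tau\in\{0,\dots,T\}$
\STATE let $a_t=1$ for $t\le\tau$, let $w_{\tau+1}=1$, and let $\kappa=\gamma\epsilon\,(\alpha(1-\gamma)-2\epsilon)$
\FOR{$t=\tau+1,\dots,T$}
\STATE draw a Poisson$(\alpha\epsilon(T-t))$ number of independent uniform points in $[0,1]$
\STATE let $V_t(m)=\Lh_{t-1}(m)+N_t(m)$, where $N_t(m)$ counts the points above $m$
\STATE draw $U_t$ uniformly from $[0,1]$ and let $m_t=\max\{m\in M: V_t(m)\le\min_MV_t+U_t\}$
\STATE draw $Q_t\sim\mathrm{Bernoulli}(\epsilon)$
\IF{$Q_t=1$}
\STATE let $a_t=\query$, observe $s_t$, and let $\tilde w_t=w_t/\big(1-\gamma(1-w_t)\one\{s_t>m_t\}\big)$
\ELSE
\STATE let $a_t=1$ with probability $w_t$ and $a_t=m_t$ otherwise, and let $\tilde w_t=w_t$
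\ENDIF
\STATE let $w_{t+1}=\max\{\gamma^2,\,e^{-\kappa}\tilde w_t\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All draws use fresh randomness. The extrema in line 6 exist because $V_t$ is lower semicontinuous and $M$ is compact.

\subsection{The Guard}

The \emph{guard} replaces the candidate by the full set with probability $w_t\in[\gamma^2,1]$. This probability rises when a query shows that the candidate would have failed, and it decays geometrically over time. The guard protects coverage directly, so we never need to convert regret into coverage.

Whenever the guard is used, we require $0<\gamma\le1/8$ and $\epsilon\le\alpha/8$, and we write
\begin{equation}\label{eq:G}
G=\frac{\epsilon T}{2}+6\alpha\gamma^2T+\frac{3}{2\gamma\epsilon}.
\end{equation}
This will be its cost in regret. The guard aims at the miscoverage rate $\alpha(1-\gamma)$, so its safety margin is linear in $\gamma$, while the corresponding term of $G$ is quadratic. This difference produces our $\sqrt T$ rates.

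\emph{Basic} \GPL{} is Algorithm~\ref{alg} with $w_t\equiv0$ and $\tau=0$. For it we set $G=0$ and allow any $\epsilon\in(0,1]$.

\section{Theoretical Results}

We state the results here and prove them in Appendix~\ref{app:proofs}. The upper bounds hold for every classifier and every $M$. We begin with the regret.

\begin{theorem}\label{thm:regret}
On any fixed stream, both versions of \GPL{} satisfy
\[
\E[\reg]\le\epsilon T+\sqrt{\alpha T/\epsilon}+G+\alpha\tau .
\]
In particular, basic \GPL{} with $\epsilon=(\alpha/T)^{1/3}$ has $\E[\reg]\le2\alpha^{1/3}T^{2/3}$.
\end{theorem}

For $\beta=0.9$ and $|M|=64$, for example, the coefficient of $T^{2/3}$ falls from $5.08$ in \cite[Theorem 1]{skalse} to $0.93$, with fewer than half as many queries. The next result describes the effect of the guard.

\begin{theorem}\label{thm:coverage}
Against any adaptive adversary and for any $\delta\in(0,1)$, guarded \GPL{} satisfies the following.
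\begin{enumerate}
\item[(a)] $\E[\pc(t)]\ge\beta$ for every $t$.
\item[(b)] With probability at least $1-\delta$, for all $t\ge\tau$,
\[
\miss(\{1,\dots,t\})\le\alpha(1-\gamma)(t-\tau)+\frac{\ln(1/\delta)}{\gamma\epsilon}.
\]
\item[(c)] With probability at least $1-\delta$, for all windows $I$,
\[
\miss(I)\le\alpha|I|+\frac{1}{\gamma\epsilon}\ln\frac{T}{\gamma^2\delta}.
\]
\end{enumerate}
\end{theorem}

One choice of parameters gives low regret and all of these guarantees together.

\begin{corollary}\label{cor:main}
Let $\alpha^2T\ge512$ and $\delta\in(0,1)$. Run guarded \GPL{} with
\[
\epsilon=(\alpha/T)^{1/3},\qquad \gamma=\tfrac14(\alpha^2T)^{-1/6},\qquad \tau=\min\big\{T,\lceil4\sqrt T\ln(2/\delta)/\alpha\rceil\big\}.
\]
It makes at most $\alpha^{1/3}T^{2/3}$ queries in expectation, and on any fixed stream
\[
\E[\reg]\le3\alpha^{1/3}T^{2/3}+\big(10+4\ln(1/\delta)\big)\sqrt T .
\]
Against any adaptive adversary, with probability at least $1-\delta$,
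\[
\pc(t)\ge\beta\ \text{ for all }t\le T,\qquad\text{and}\qquad \miss(I)\le\alpha|I|+4\sqrt T\ln(T^2/\delta)\ \text{ for all windows }I.
\]
\end{corollary}

If $\alpha^2T<512$, always outputting the full set misses no round and has regret at most $\alpha T\le8\alpha^{1/3}T^{2/3}$.

\OCPQ{} has no comparable window guarantee. Fix $\beta\in(0,1)$ and $M=\{0,1\}$, and let the scores switch from $0$ to $1$ at time $T/2$. After a further $\alpha T/4$ rounds, threshold $0$ still leads by at least $\alpha T/4$, and the estimate of this lead has standard deviation $O(T^{2/3})$. So with probability tending to one, \OCPQ{} misses every round of that window.

We next bound the realised regret. An adaptive adversary knows which scores were queried, and the best threshold may depend on the entire interaction. The bound is nevertheless free of $|M|$.

\begin{theorem}\label{thm:adaptive}
Let $\delta\in(0,1)$, $\epsilon\le\alpha$ and $\alpha\epsilon T\ge4\ln(4/\delta)$. Against any adaptive adversary, both versions of \GPL{} satisfy, with probability at least $1-\delta$,
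\[
\reg\le\epsilon T+37\sqrt{\alpha T\ln(4/\delta)/\epsilon}+G+\alpha\tau .
\]
In particular, if $\alpha^2T\ge8\ln(4/\delta)$, then basic \GPL{} with $\epsilon=(\alpha\ln(4/\delta)/T)^{1/3}$ has regret at most $38\,(\alpha\ln(4/\delta))^{1/3}T^{2/3}$ with probability at least $1-\delta$.
\end{theorem}

We now turn to optimality. Let $\mathcal R(n)$ be the infimum of the worst-case expected regret over learners that make at most $n$ queries in expectation on every stream. The worst case is over classifiers and fixed streams. Let $\mathcal R(n,\delta)$ be the same infimum over learners that also satisfy $\Pr(\pc(T)<\beta)\le\delta$ on every stream.

\begin{theorem}\label{thm:minimax}
Let $\beta\in[1/2,1)$, $0<n\le T$ and $0<\delta\le1/64$, and write $L=\ln(1/\delta)$. For every $M$,
\begin{align*}
\mathcal R(n)&\asymp\min\Big\{\alpha T,\ \alpha^{1/3}T^{2/3}+T\sqrt{\alpha/n}\Big\},\\
\mathcal R(n,\delta)&\asymp\min\Big\{\alpha T,\ \alpha^{1/3}T^{2/3}+T\sqrt{\alpha/n}+\sqrt{TL}+TL/n\Big\},
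\end{align*}
where $\asymp$ hides absolute constants. Each rate is attained by \GPL{} or by always outputting the full set.
\end{theorem}

As noted in \cite{skalse}, a deficit at time $T$ can be offset by running \OCPQ{} with a larger $\beta$. Applied to their high-probability bound, this gives regret of order $T^{2/3}(\sqrt{\ln|M|}+\sqrt L)$. Theorem~\ref{thm:minimax} replaces the term $T^{2/3}\sqrt L$ by $T^{1/2}\sqrt L$, and shows that the latter is necessary. When $n=T$, the failure probability can be as small as $\exp(-(\alpha^2T)^{1/3})$ without changing the order of the regret.

Finally, no learner with optimal regret can improve on the window rate $\sqrt T$.

\begin{theorem}\label{thm:window}
Let $\beta\in[1/2,1)$, $0<\delta\le1/64$, $K\ge1$, $B\ge0$ and $(\alpha^2T)^{1/3}\ge\max\{128K,\ln(1/\delta)\}$. Suppose that for every classifier and fixed stream, a learner has $\E[\reg]\le K\alpha^{1/3}T^{2/3}$ and $\Pr(\miss(I)>\alpha|I|+B)\le\delta$ for each window $I$. Then
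\[
B\ge\frac{\sqrt T\ln(1/\delta)}{7000K^{3/2}}-2 .
\]
\end{theorem}

For fixed $\beta$, this matches Corollary~\ref{cor:main} up to a constant when $\delta=1/T$, and up to a factor $\ln T$ when $\delta$ is fixed.

\section{Discussion}

\paragraph{Conclusions and Significance}
In OCP beyond feedback, refining the thresholds does not change the order of the minimax regret. Coverage can also be controlled more tightly than regret: a learner that must lose order $T^{2/3}$ in reward can keep its shortfall near $\sqrt T$ rounds on every window. It can do so without seeing the outcome of any deployed set, even when the stream reacts to its actions.

\paragraph{Limitations and Future Work}
This paper is theoretical, and we have run no experiments. The constants for the guard are not optimised, and the warm-up in Corollary~\ref{cor:main} is a small part of the horizon only when $\alpha^2T\gg\ln^2(2/\delta)$. The constant in Theorem~\ref{thm:adaptive} is large, so the high-probability bound of \cite{skalse} can be numerically smaller on oblivious streams. Against an adaptive adversary we compare with the best threshold on the realised stream, and do not bound policy regret.

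As in \cite{skalse}, efficiency is measured through the reward \eqref{eq:reward}, which does not by itself bound set sizes, and coverage is bounded from below only. The second restriction is inherent in this reward: if every score is $0$, each missed round adds one to the regret. The exact leading constant in Theorem~\ref{thm:minimax} remains open.

\clearpage
\appendix

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \OCPQ{} \cite{skalse} & Guarded \GPL{} (Corollary~\ref{cor:main})\\
\midrule
Thresholds & finite set & any closed set\\
Expected queries & $T^{2/3}$ & at most $\alpha^{1/3}T^{2/3}$\\
Expected regret & $(2\sqrt{\ln|M|}+1)T^{2/3}$ & $3\alpha^{1/3}T^{2/3}+O(\sqrt T)$\\
Coverage & $\beta-O(T^{-1/3}\sqrt{\ln|M|})$ at time $T$ & $\beta$ at all times\\
Shortfall on a window & can be linear in $T$ & $O(\sqrt T\ln T)$\\
Adversary in high-probability bounds & oblivious & adaptive\\
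\bottomrule
\end{tabular}
\caption{Guarantees for a fixed failure probability $\delta$.}\label{tab:compare}
\end{table}

\section{Proofs}\label{app:proofs}

In Sections~\ref{app:regret}--\ref{app:adaptive}, sums over $t$ run over $\tau<t\le T$ unless stated otherwise. We write $\E_t$ for expectation given the first $t-1$ rounds and $(x_t,y_t)$. Define
\[
b_t=\one\{s_t>m_t\},\quad \bar b_t=\E_tb_t,\quad \bar m_t=\E_tm_t,\quad \bar f_t=\E_tf_t(m_t),\quad \bar\ell_t=\alpha\bar m_t+\bar f_t ,
\]
and let $\mathcal L(m)=\sum_t\ell_t(m)$ and $\theta=\gamma\epsilon$.

\subsection{Expected Regret}\label{app:regret}

We start with three properties of the selection rule in line 6. Call a function on $M$ a \emph{penalty} if it is non-negative, non-increasing and lower semicontinuous. Both $f_t$ and $\chi_u(m)=\one\{u>m\}$ are penalties, and so are sums of penalties.

\begin{lemma}\label{lem:select}
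Let $V:M\to\mathbb R$ be lower semicontinuous, let $U$ be uniform on $[0,1]$, and let $\hat m=\max\{m\in M:V(m)\le\min V+U\}$. For a penalty $f$, let $D(f)=\min(V+f)-\min V$. Then:
\begin{enumerate}
\item[(i)] $\E f(\hat m)\le D(f)$ for every penalty $f\le1$;
\item[(ii)] $\int_0^1D(\chi_u)\,du\le1-\E\hat m$;
\item[(iii)] $D(f+g)\le D(f)+D(g)$ for all penalties $f,g$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\min V=0$.

(i) Fix $m\in M$. If $U\ge V(m)$, then $\hat m\ge m$ and so $f(\hat m)\le f(m)$. The opposite event has probability at most $V(m)$. Hence $\E f(\hat m)\le V(m)+f(m)$, and we minimise over $m$.

(ii) Let $d$ be the minimum of $V$ over $M\cap[u,1]$, a set that contains $1$. Evaluating $V+\chi_u$ at a point attaining $d$ gives $D(\chi_u)\le d$. Evaluating it at a minimiser of $V$ gives $D(\chi_u)\le1$. Moreover, $\hat m<u$ exactly when $U<d$. Thus $D(\chi_u)\le\min\{1,d\}=\Pr(\hat m<u)$, and we integrate over $u$.

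(iii) Let $m_f$ and $m_g$ minimise $V+f$ and $V+g$. By symmetry, assume $m_f\le m_g$. Then
\[
D(f+g)\le V(m_g)+g(m_g)+f(m_g)\le D(g)+f(m_f)\le D(g)+D(f).\qedhere
\]
\end{proof}

The next lemma bounds the size of the perturbation. It is a case of the maximal inequality of Dubins and Schwarz \cite{dubins}, and we include a short proof.

\begin{lemma}\label{lem:poisson}
Draw a Poisson$(\lambda)$ number of independent uniform points in $[0,1]$, and let $N(m)$ count those above $m$. Then $\E\min_{m\in M}(\lambda m+N(m))\ge\lambda-\sqrt\lambda$.
\end{lemma}
\begin{proof}
Let $X(m)=\lambda(1-m)-N(m)$. It suffices to show $\E\sup_{[0,1]}X\le\sqrt\lambda$. For $k\ge1$, the sequence $X_j=X(1-j/k)$, $0\le j\le k$, starts at $0$ and has independent centred increments of variance $\lambda/k$. The gap $Z_j=\max_{i\le j}X_i-X_j$ satisfies
\[
Z_j=\max\{0,\,Z_{j-1}-(X_j-X_{j-1})\},
\]
so $\E Z_j^2\le\E Z_{j-1}^2+\lambda/k$. Therefore $\E\max_jX_j=\E Z_k\le\sqrt\lambda$. Rounding $m$ up to a multiple of $1/k$ lowers $X(m)$ by at most $\lambda/k$. Letting $k\to\infty$ finishes the proof.
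\end{proof}

Together, these lemmas control the estimated loss of the candidates.

\begin{lemma}\label{lem:leader}
Against any adversary and on every run,
\[
\sum_t\Big(\alpha\bar m_t+\frac{Q_t\bar f_t}{\epsilon}\Big)\le\frac1\epsilon\min_{m\in M}\Lh_T(m)+\sqrt{\frac{\alpha T}{\epsilon}} .
\]
\end{lemma}
\begin{proof}
For $\tau\le t\le T$, let $N'_t$ be the counting function of a Poisson$(\alpha\epsilon(T-t))$ number of uniform points, drawn independently of the run. Let $\E'$ average over such auxiliary draws only, and define
\[
\Phi_t=\E'\min_M(\Lh_t+N'_t).
\]
Then $\Phi_T=\min_M\Lh_T$. With $\lambda=\alpha\epsilon(T-\tau)$, Lemma~\ref{lem:poisson} gives $\Phi_\tau\ge\lambda-\sqrt\lambda$.

Fix $t>\tau$ and apply Lemma~\ref{lem:select} with $V=\Lh_{t-1}+N'_t$. Averaged over $N'_t$, the threshold $\hat m$ has the law of $m_t$ under $\E_t$. Since $Q_t\in\{0,1\}$, part (i) gives
\[
\Phi_t=\E'\min V+Q_t\,\E'D(f_t)\ge\E'\min V+Q_t\bar f_t .
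\]
The function $N'_{t-1}$ has the law of $N'_t+\sum_{i=1}^{J}\chi_{u_i}$, where $J\sim\mathrm{Poisson}(\alpha\epsilon)$, the $u_i$ are uniform, and all are independent. Parts (iii) and (ii) give
\[
\Phi_{t-1}\le\E'\min V+\alpha\epsilon\,\E'\!\int_0^1D(\chi_u)\,du\le\E'\min V+\alpha\epsilon(1-\bar m_t).
\]
Hence $\alpha\epsilon\bar m_t+Q_t\bar f_t\le\Phi_t-\Phi_{t-1}+\alpha\epsilon$. The right-hand sides sum to $\Phi_T-\Phi_\tau+\lambda\le\min_M\Lh_T+\sqrt\lambda$. Dividing by $\epsilon$ proves the claim.
\end{proof}

We also need to bound the cost of the guard.

\begin{lemma}\label{lem:guard}
Against any adversary and on every run, $\sum_tw_t(\alpha-Q_tb_t/\epsilon)\le G$.
\end{lemma}
\begin{proof}
For basic \GPL{} both sides are zero. For the guarded version, let $\psi(w)=w+w^2/2$. We follow $\psi$ through the three parts of the update, writing $w=w_t$ and $\tilde w=\tilde w_t\in[w,1]$.

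\emph{Increase.} We have $\tilde w=w$ unless $Q_tb_t=1$ and $w<1$. In that case $1-\tilde w=(1-\gamma)(1-w)/(1-\gamma+\gamma w)$. Since $\psi'(x)=1+x\le1/(1-x)$ on $[0,1)$,
\[
\psi(\tilde w)-\psi(w)\le\ln\frac{1-w}{1-\tilde w}=\ln\Big(1+\frac{\gamma w}{1-\gamma}\Big)\le\frac{\gamma w}{1-\gamma}.
\]

\emph{Decay.} We have $0<\kappa<1$. Using $1-e^{-x}\ge x-x^2/2$ and $\tilde w\ge w$,
\[
\psi(\tilde w)-\psi(e^{-\kappa}\tilde w)=(1-e^{-\kappa})\tilde w+\tfrac12(1-e^{-2\kappa})\tilde w^2\ge\kappa(1-\kappa)(w+w^2).
\]

\emph{Floor.} Since $\tilde w\ge\gamma^2$, the maximum in line 13 raises $e^{-\kappa}\tilde w$ by at most $\kappa\gamma^2$. It therefore raises $\psi$ by at most $2\kappa\gamma^2$.

The total change in $\psi$ is at least $-3/2$, so
\[
\sum_t\Big(\kappa(1-\kappa)(w_t+w_t^2)-\frac{\gamma}{1-\gamma}Q_tb_tw_t\Big)\le\frac32+2\kappa\gamma^2T .
\]
Let $\alpha_1=\alpha(1-\gamma)-2\epsilon=\kappa/\theta$ and $\alpha_2=(1-\gamma)(1-\kappa)\alpha_1$. Multiplying by $(1-\gamma)/\theta$ gives
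\begin{equation}\label{eq:guard}
\sum_t\Big(\alpha_2(w_t+w_t^2)-\frac{Q_tb_tw_t}{\epsilon}\Big)\le\frac3{2\theta}+2\alpha\gamma^2T .
\end{equation}
Since $\alpha_1\kappa\le\gamma\epsilon$, we have
\[
\alpha\ge\alpha_2\ge\alpha_1-\gamma(\alpha_1+\epsilon)\ge\alpha-2\alpha\gamma-2\epsilon\ge\alpha/2 .
\]
So for every $w$,
\[
\alpha w-\alpha_2(w+w^2)\le\frac{(\alpha-\alpha_2)^2}{4\alpha_2}\le\frac{2(\alpha\gamma+\epsilon)^2}{\alpha}\le4\alpha\gamma^2+\frac{4\epsilon^2}{\alpha}\le4\alpha\gamma^2+\frac\epsilon2 .
\]
Summing this at $w=w_t$ and adding \eqref{eq:guard} gives the bound \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Each warm-up round has loss $\alpha$, and all losses are non-negative. Hence
\begin{equation}\label{eq:split}
\reg\le\alpha\tau+\sum_t\ell_t(a_t)-\min_M\mathcal L .
\end{equation}
A candidate that fails has loss $1$, so $\bar\ell_t\ge\bar b_t$. Therefore
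\begin{equation}\label{eq:round}
\E_t\ell_t(a_t)\le\epsilon+(1-w_t)\bar\ell_t+w_t\alpha\le\epsilon+\bar\ell_t+w_t(\alpha-\bar b_t).
\end{equation}
The coin $Q_t$ is independent of the past, of $s_t$ and of $m_t$. On a fixed stream this gives $\E\Lh_T(m)=\epsilon\mathcal L(m)$ for each $m$. Taking expectations in Lemmas~\ref{lem:leader} and~\ref{lem:guard} now yields
\[
\E\sum_t\bar\ell_t\le\min_M\mathcal L+\sqrt{\alpha T/\epsilon},\qquad \E\sum_tw_t(\alpha-\bar b_t)\le G .
\]
Substituting these into \eqref{eq:round} and \eqref{eq:split} proves the theorem.
\end{proof}

\subsection{Coverage}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Let $Y_t$ indicate that round $t>\tau$ is missed. Condition on the past, $s_t$ and $m_t$, and put $z=b_t(1-w_t)$. On a query, $Y_t=1$ and $w_t/\tilde w_t=1-\gamma z$. Otherwise, $Y_t$ is Bernoulli$(z)$ and $\tilde w_t=w_t$. The conditional mean of $e^{\theta Y_t}w_t/\tilde w_t$ is thus
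\[
\epsilon e^\theta(1-\gamma z)+(1-\epsilon)\big(1+z(e^\theta-1)\big)
=1+\epsilon(e^\theta-1)+z\big[(1-\epsilon)(e^\theta-1)-\theta e^\theta\big].
\]
The bracket is non-positive because $e^\theta-1\le\theta e^\theta$. Also $e^\theta-1\le2\theta$, so the mean is at most $e^{2\epsilon\theta}$. Since $w_{t+1}\ge e^{-\kappa}\tilde w_t$ and $\kappa+2\epsilon\theta=\theta\alpha(1-\gamma)$,
\[
\E_t\Big[e^{\theta(Y_t-\alpha(1-\gamma))}\,\frac{w_t}{w_{t+1}}\Big]\le1 .
\]
For a fixed $i>\tau$, let $S_{i,t}=\sum_{j=i}^t(Y_j-\alpha(1-\gamma))$. Then $(w_i/w_{t+1})\,e^{\theta S_{i,t}}$, for $t\ge i-1$, is a non-negative supermartingale that starts at $1$. It is at least $w_ie^{\theta S_{i,t}}$. By Ville's inequality, such a supermartingale ever reaches $1/\delta$ with probability at most $\delta$.

Take $i=\tau+1$, so that $w_i=1$, and recall that no warm-up round is missed. Jensen's inequality gives $\E S_{i,t}\le0$, which proves (a). Ville's inequality proves (b). For (c), apply Ville's inequality at level $\delta/T$ to each $i>\tau$, use $w_i\ge\gamma^2$, and take a union bound.
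\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $h=(\alpha^2T)^{1/3}\ge8$ and $\Lambda=\alpha^{1/3}T^{2/3}=\alpha T/h$. Then $\epsilon=\alpha/h\le\alpha/8$ and $\gamma=1/(4\sqrt h)\le1/8$. Also
\[
\epsilon T=\sqrt{\alpha T/\epsilon}=\Lambda,\qquad \alpha\gamma^2T=\Lambda/16,\qquad 1/\theta=4\sqrt T .
\]
So $G=\frac78\Lambda+6\sqrt T$ and $\alpha\tau\le4\sqrt T\ln(2/\delta)+1$. Theorem~\ref{thm:regret} gives the regret bound.

The coverage claims are trivial if $\tau=T$. Otherwise, apply parts (b) and (c) of Theorem~\ref{thm:coverage} at level $\delta/2$. Part (b) bounds the number of missed rounds up to any $t\ge\tau$ by $\alpha(t-\tau)+4\sqrt T\ln(2/\delta)\le\alpha t$. In part (c) the logarithm is $\ln(32hT/\delta)$, and $32h\le32T^{1/3}\le T$ because $T\ge512$.
\end{proof}

\subsection{Regret Against Adaptive Adversaries}\label{app:adaptive}

We use the following standard martingale bound.

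\begin{lemma}\label{lem:chernoff}
Let $X_t\in[0,1]$ be determined by the end of round $t$, and let $\mu_t=\E_tX_t$. For $\eta\in(0,1]$, $x>0$ and either choice of sign, with probability at least $1-e^{-x}$,
\[
\pm\sum_t(X_t-\mu_t)\le\eta\sum_t\mu_t+x/\eta .
\]
\end{lemma}
\begin{proof}
By convexity, $\E_te^{\pm\eta X_t}\le1+(e^{\pm\eta}-1)\mu_t\le e^{(\pm\eta+\eta^2)\mu_t}$. Hence $\exp\big(\pm\eta\sum_t(X_t-\mu_t)-\eta^2\sum_t\mu_t\big)$ has mean at most $1$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $x=\ln(4/\delta)$, $\eta=\sqrt{x/(\alpha\epsilon T)}\le1/2$ and $\Xi=\sqrt{\alpha Tx/\epsilon}$. Then
\[
\Xi=\eta\alpha T=\frac{x}{\eta\epsilon},\qquad \sqrt{\alpha T/\epsilon}\le\Xi\le\frac{\alpha T}2 .
\]
Each of the four steps below uses an event of probability at least $1-\delta/4$. We work on their intersection.

\emph{Step 1: the candidates.} Lemma~\ref{lem:chernoff} with $X_t=Q_t\bar f_t$ and the minus sign gives
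\[
\sum_t\bar f_t\le\sum_tQ_t\bar f_t/\epsilon+\eta\sum_t\bar f_t+\Xi .
\]
Since $\Lh_T(1)\le\alpha\epsilon T$, Lemma~\ref{lem:leader} bounds the first sum on the right by $\alpha T+\Xi$. Hence $\sum_t\bar f_t\le2(\alpha T+2\Xi)\le4\alpha T$, and so $\sum_t\bar b_t\le\sum_t\bar\ell_t\le5\alpha T$. Using $\eta\sum_t\bar f_t\le4\Xi$ in the display, and then Lemma~\ref{lem:leader} again,
\[
\sum_t\bar\ell_t\le\min_M\Lh_T/\epsilon+6\Xi .
\]

\emph{Step 2: the guard.} Lemma~\ref{lem:chernoff} with $X_t=Q_tb_tw_t$ and the plus sign gives $\sum_tQ_tb_tw_t/\epsilon\le\sum_tw_t\bar b_t+6\Xi$. By Lemma~\ref{lem:guard},
\[
\sum_tw_t(\alpha-\bar b_t)\le G+6\Xi .
\]

\emph{Step 3: the realised loss.} By \eqref{eq:round} and $\epsilon\le\alpha$, we have $\sum_t\E_t\ell_t(a_t)\le7\alpha T$. Lemma~\ref{lem:chernoff} with $X_t=\ell_t(a_t)$ then gives $\sum_t\ell_t(a_t)\le\sum_t\E_t\ell_t(a_t)+8\Xi$. Together with \eqref{eq:round} and Steps 1 and 2,
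\begin{equation}\label{eq:realised}
\sum_t\ell_t(a_t)\le\epsilon T+G+\min_M\Lh_T/\epsilon+20\Xi .
\end{equation}

\emph{Step 4: the comparator.} We show that $\min_M\Lh_T/\epsilon\le\min_M\mathcal L+17\Xi$. Let $k_0$ be the largest integer with $2^{k_0/2}\eta\le1$, so that $2^{-k_0}<2\eta^2\le\eta$. At level $k\ge0$, partition $[0,1]$ into the $2^k$ cells $(j2^{-k},(j+1)2^{-k}]$, with $0$ added to the first cell. For a cell $J$ that meets $M$, let $u(J)=\max(M\cap J)$.

Take such a cell $J$ at a level $k\in\{1,\dots,k_0\}$, let $J'$ be its parent, and put
\[
d_t^J=f_t(u(J))-f_t(u(J'))\in[0,1].
\]
Apply Lemma~\ref{lem:chernoff} to $X_t=Q_td^J_t$ with parameters $2^{k/2}\eta$ and $(1+k)x$. Since $e^{-x}\le1/4$, the failure probabilities over all cells sum to at most $\sum_{k\ge1}2^k4^{-k}e^{-x}=\delta/4$. Outside this event, every such cell satisfies
\begin{equation}\label{eq:cell}
\sum_t\Big(\frac{Q_t}{\epsilon}-1\Big)d_t^J\le2^{k/2}\eta\sum_td_t^J+(1+k)2^{-k/2}\,\Xi .
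\end{equation}

Let $m^\star$ minimise $\mathcal L$ over $M$, let $J_k$ be its cell at level $k$, and let $u_k=u(J_k)$. Then $u_0=1$ and $0\le u_k-m^\star\le2^{-k}$. Monotonicity of $f_t$ and the inequality $\mathcal L(m^\star)\le\mathcal L(u_{k-1})$ give
\[
\sum_td_t^{J_k}\le\sum_t\big(f_t(m^\star)-f_t(u_{k-1})\big)\le\alpha T(u_{k-1}-m^\star)\le2^{1-k}\alpha T .
\]
So the right-hand side of \eqref{eq:cell} for $J_k$ is at most $(3+k)2^{-k/2}\,\Xi$. Since $f_t(1)=0$, we have $f_t(u_{k_0})=\sum_{k=1}^{k_0}d_t^{J_k}$. Therefore
\[
\frac{\Lh_T(u_{k_0})}{\epsilon}-\mathcal L(u_{k_0})=\sum_t\Big(\frac{Q_t}\epsilon-1\Big)f_t(u_{k_0})\le\Xi\sum_{k\ge1}(3+k)2^{-k/2}=(7+6\sqrt2)\,\Xi<16\,\Xi .
\]
Monotonicity also gives $\mathcal L(u_{k_0})\le\mathcal L(m^\star)+\alpha T2^{-k_0}\le\mathcal L(m^\star)+\Xi$. This completes Step 4.

Combining Step 4 with \eqref{eq:realised} and \eqref{eq:split} proves the general bound. The special case follows by substitution.
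\end{proof}

\subsection{Minimax Rates}

Throughout this section, $\alpha\le1/2$, $L=\ln(1/\delta)\ge\ln64$ and $\Lambda=\alpha^{1/3}T^{2/3}$. We use the chain rule and the data-processing inequality for relative entropy, along with three standard facts.
\begin{itemize}
\item The Bernoulli relative entropy satisfies $p\ln(1/q)-\ln2\le\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.
\item For any event $A$, $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Bretagnolle--Huber; see \cite[Theorem 14.2]{book}).
\item A Binomial$(k,q)$ variable is at least $\lfloor kq\rfloor$ with probability at least $1/2$ \cite{kaas}.
\end{itemize}

\paragraph{The hard streams.}
Take a constant input, two labels, and a classifier that puts all its mass on one label. Any score sequence in $\{0,1\}^T$ can then occur, and a threshold $m<1$ covers exactly when $s_t=0$.

Fix a learner that, on every such stream, has expected regret at most $\rho$, where $\rho>0$, and makes at most $n\le T$ queries in expectation. Put $\nu=\min\{n,2\rho\}$. Let $Q(I)$ and $F(I)$ count its queries and its uses of threshold $1$ in a window $I$. We omit $I$ when it is the whole horizon.

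Let $0<\Delta\le\alpha/2$. Under $P_0$ the scores are independent Bernoulli$(\alpha-\Delta)$. The law $P_I$ is the same, except that scores in $I$ have mean $\alpha+\Delta$. In both cases $a_t$ is independent of $s_t$.

Under $P_0$, threshold $0$ has the highest mean reward, $\beta+\Delta$. Comparing with it gives $\rho\ge(\beta+\Delta)\E_0Q+\Delta\E_0F$, and so
\begin{equation}\label{eq:budget}
\E_0Q\le\nu,\qquad \E_0F\le\rho/\Delta .
\end{equation}
The learner's \emph{transcript} consists of its random seed, its actions and the queried scores. By the chain rule, the laws of the transcript satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_0,P_I)=\E_0Q(I)\cdot\mathrm{kl}(\alpha-\Delta,\alpha+\Delta)\le\frac{16\Delta^2}{\alpha}\,\E_0Q(I).
\end{equation}

The first lemma is the usual two-point argument.

\begin{lemma}\label{lem:twopoint}
$\rho\ge\frac{T}{32e}\min\{\alpha,\sqrt{\alpha/\nu}\}$.
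\end{lemma}
\begin{proof}
Let $I$ be the whole horizon and $\Delta=\frac14\min\{\alpha,\sqrt{\alpha/\nu}\}$. Then \eqref{eq:kl} is at most $1$. Under $P_I$, threshold $1$ has reward $\beta$ and every other action has mean reward at most $\beta-\Delta$. Thus $\rho\ge\Delta\E_I[T-F]$. Adding $\rho\ge\Delta\E_0F$ gives
\[
2\rho\ge\frac{\Delta T}2\big(P_0(F\ge T/2)+P_I(F<T/2)\big)\ge\frac{\Delta T}{4e}.\qedhere
\]
\end{proof}

The second lemma shows that a coverage requirement forces the learner to use the full set on windows where it has too few labels.

\begin{lemma}\label{lem:force}
Let $B\ge0$, $0<\Delta\le\alpha/2$, and let $W\le T$ be an integer with
\[
\Delta W\ge2(B+1)\qquad\text{and}\qquad W\nu\Delta^2\le\alpha TL/300 .
\]
If $\Pr(\miss(I)>\alpha W+B)\le\delta$ for every stream and every window $I$ of length $W$, then $\rho>\Delta^2T/(32\alpha)$.
\end{lemma}
\begin{proof}
Suppose that $\rho\le\Delta^2T/(32\alpha)$. The horizon contains $\lfloor T/W\rfloor\ge T/(2W)$ disjoint windows of length $W$. By \eqref{eq:budget}, the quantities $\Delta\E_0F(I)/\rho+\E_0Q(I)/\nu$ sum to at most $2$ over them. So one window $I$ has
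\[
\E_0F(I)\le\frac{4W\rho}{\Delta T}\le\frac{\Delta W}{8\alpha},\qquad \E_0Q(I)\le\frac{4W\nu}{T}.
\]
Let $A$ be the event $F(I)\le\Delta W/(4\alpha)$, which is determined by the transcript. Markov's inequality gives $P_0(A)\ge1/2$.

Now work under $P_I$, write $q=\alpha+\Delta\le2\alpha$, and condition on the transcript. The unqueried scores in $I$ remain independent Bernoulli$(q)$, and every query is a missed round. Hence $\miss(I)$ stochastically dominates Binomial$(W-F(I),q)$. On $A$,
\[
\lfloor(W-F(I))q\rfloor>\alpha W+\Delta W/2-1\ge\alpha W+B .
\]
So on $A$, the event $\miss(I)>\alpha W+B$ has conditional probability at least $1/2$. The hypothesis, averaged over streams, gives $P_I(A)\le2\delta$. By data processing,
\[
\mathrm{KL}(P_0,P_I)\ge\tfrac12\ln\tfrac1{2\delta}-\ln2=\tfrac12(L-\ln8)\ge L/4 .
\]
But \eqref{eq:kl} gives $\mathrm{KL}(P_0,P_I)\le64W\nu\Delta^2/(\alpha T)\le64L/300<L/4$, a contradiction.
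\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Lower bounds.} Let $c=1/(9600e)$. If $\rho\ge c\alpha T$, both lower bounds hold, so assume otherwise. Lemma~\ref{lem:twopoint} then gives $\rho\ge cT\sqrt{\alpha/\nu}$. Using $\nu\le n$ and $\nu\le2\rho$ in turn,
\begin{equation}\label{eq:low1}
\rho\ge cT\sqrt{\alpha/n},\qquad \rho\ge(c^2/2)^{1/3}\Lambda .
\end{equation}
This proves the lower bound on $\mathcal R(n)$.

Suppose that the learner also meets the coverage requirement. Let $\Delta^2=\min\{\alpha^2/4,\ \alpha L/(300\nu)\}$. If $\Delta T\ge2$, Lemma~\ref{lem:force} with $W=T$ and $B=0$ gives $\Delta^2T/\alpha\le32\rho$. If $\Delta T<2$, then $\Delta\le\alpha/2$, $\nu\le T$ and Lemma~\ref{lem:twopoint} give
\[
\Delta^2T/\alpha\le\min\{\alpha T,1\}\le\min\{\alpha T,\sqrt{\alpha T}\}\le32e\rho .
\]
In both cases $\rho\ge c\min\{\alpha T,TL/\nu\}$, and therefore $\rho\ge cTL/\nu$. Using $\nu\le n$ and $\nu\le2\rho$ once more,
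\begin{equation}\label{eq:low2}
\rho\ge cTL/n,\qquad \rho\ge\sqrt{cTL/2}.
\end{equation}
Averaging the four inequalities in \eqref{eq:low1} and \eqref{eq:low2} proves the lower bound on $\mathcal R(n,\delta)$.

\emph{Upper bounds.} Always outputting the full set uses no queries, misses no round, and has regret at most $\alpha T$. It remains to match the second entry of each minimum.

For $\mathcal R(n)$, run basic \GPL{} with $\epsilon=\min\{n,\Lambda\}/T$. Since $T\sqrt{\alpha/\Lambda}=\Lambda$, Theorem~\ref{thm:regret} bounds its expected regret by $2\Lambda+T\sqrt{\alpha/n}$.

For $\mathcal R(n,\delta)$, let
\[
H=\Lambda+T\sqrt{\alpha/n}+\sqrt{TL}+TL/n,\qquad k=\min\{n,\Lambda+\sqrt{TL}\}.
\]
Each of $k$, $T\sqrt{\alpha/k}$ and $TL/k$ is at most $H$. Set $\epsilon=k/T$, $\gamma=\sqrt{L/(\alpha k)}$ and $\tau=0$. If $\epsilon>\alpha/8$, then $\alpha T<8k\le8H$. If $\gamma>1/8$, then $\alpha T<64TL/k\le64H$. In either case the full set suffices.

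Otherwise, run guarded \GPL, which makes $k\le n$ queries in expectation. Since $L/(\gamma\epsilon)=\alpha\gamma T$, Theorem~\ref{thm:coverage}(b) gives $\pc(T)\ge\beta$ with probability at least $1-\delta$. By Theorem~\ref{thm:regret} and $L\ge1$,
\[
\E[\reg]\le\frac32k+T\sqrt{\frac\alpha k}+\frac{6TL}{k}+\frac32T\sqrt{\frac{\alpha}{kL}}\le10H .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $h=(\alpha^2T)^{1/3}$, and take $n=T$ and $\rho=K\Lambda=K\alpha T/h$. Define
\[
\Delta=\alpha\sqrt{32K/h},\qquad W_0=\frac{LT}{19200K^2h},\qquad W=\lfloor W_0\rfloor .
\]
The assumption on $h$ gives $\Delta\le\alpha/2$ and $W\le T$. Since $\nu\le2\rho$ and $h^3=\alpha^2T$, we have $W\nu\Delta^2\le2W_0\rho\Delta^2=\alpha TL/300$. However, $\rho=\Delta^2T/(32\alpha)$, so the conclusion of Lemma~\ref{lem:force} is false. Its remaining hypothesis must therefore fail, that is, $\Delta W<2(B+1)$. Consequently
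\[
B>\frac{\Delta W_0}{2}-2=\frac{\sqrt{32}\,L\sqrt T}{38400K^{3/2}}-2\ge\frac{L\sqrt T}{7000K^{3/2}}-2 .\qedhere
\]
\end{proof}

\end{document}
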